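# The worst-case Bahadur efficiency of label-blind kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median heuristic picks the kernel of a two-sample test without looking at the sample labels. We determine how far any rule with this property can go. We consider permutation MMD tests with a single kernel, two samples in proportions $\alpha\le 1/2$ and $1-\alpha$, and fixed atomless alternatives on $\mathbb R^d$. When the Gram matrix may be an arbitrary function of the unlabeled sample, the best worst-case Bahadur efficiency is exactly
$$\frac{\alpha^2\log\frac{1-\alpha}{\alpha}}{(1-2\alpha)\log\frac1{1-\alpha}}.$$
This equals $1/(2\log 2)=0.7213\ldots$ for balanced samples and tends to zero with $\alpha$. The Gaussian kernel with the median heuristic has worst-case efficiency zero, but a ridge normalization of its Gram matrix attains the bound. We also identify the optimal constant for statistics of any fixed degree $r\ge2$ in the labels. Finally, for balanced samples, the best efficiency guaranteed by kernels that maximize the population power ratio is $0.8998\ldots$

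## 1. Introduction

Kernel two-sample tests compare two distributions $P$ and $Q$ through an estimate of their maximum mean discrepancy, or MMD (Gretton et al., 2012a). The data enter through a Gram matrix and through the labels, which record the sample that each observation came from. The usual kernel is the Gaussian kernel
$$k_\nu(x,y)=\exp\left(-\|x-y\|^2/(2\nu^2)\right).$$
The usual bandwidth is given by the *median heuristic* $\nu=\sqrt{H_n/2}$, where $H_n$ is the median of the squared pairwise distances in the pooled sample.

This rule is *label-blind*: it does not change when the labels are permuted. The permutation test therefore remains valid, and no data need be set aside for tuning. Biggs et al. (2023) stress that the same holds for any kernel learned from the unlabeled sample, including deep kernels. The main competing approach uses label information to maximize a power ratio (Gretton et al., 2012b; Sutherland et al., 2017).

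Garreau, Jitkrittum and Kanagawa (2017) studied the limit of $H_n$ and compared these two approaches through approximate Bahadur slopes. In their univariate Gaussian examples, the median heuristic is often nearly as good as power maximization. They suspected that it is a poor choice in many other problems. This leaves open whether a better label-blind rule could remove the loss.

The closest earlier results concern particular statistics. Hoeffding (1965), Quine and Robinson (1985), and Harremoës and Vajda (2008) show that chi-square and related goodness-of-fit statistics can lose to the likelihood ratio at small levels. Biau and Györfi (2005) obtain large deviations for a histogram two-sample statistic, and Ramdas (2026) obtains the optimal two-sample slope with statistics derived from betting. Zhu et al. (2021) prove that MMD tests with bounded continuous characteristic kernels attain the optimal type II error exponent at a fixed level, so that criterion does not distinguish between such kernels. We know of no earlier efficiency bound below one that holds for all kernels built from the pooled sample.

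We prove such a bound and show that it is attained. For balanced samples and atomless alternatives, our results are as follows.

| Choice of kernel | Best worst-case efficiency |
|---|---|
| Gaussian, with the median heuristic or any fixed bandwidth | $0$ |
| Any function of the unlabeled sample | $1/(2\log2)=0.7213\ldots$ |
| A maximizer of the population power ratio over bounded kernels | $0.8998\ldots$ |
| Any bounded kernel, chosen knowing $P$ and $Q$ | $1$ |

Section 2 defines the tests and their efficiency. Section 3 contains the main result, which gives the second line of the table for every sample proportion. Section 4 treats power maximization. The main text sketches the arguments, and the Appendix gives full proofs.

## 2. Setting

Fix a rational $\alpha\in(0,1/2]$, and let $n$ range over the integers for which $\alpha n$ is an integer. We observe $\alpha n$ points with law $P$ and $(1-\alpha)n$ points with law $Q$, all independent, in $\mathbb R^d$.

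Let $Z=(Z_1,\dots,Z_n)$ list these points in uniformly random order. Set $L_i=1$ if $Z_i$ belongs to the first sample and $L_i=0$ otherwise. Then $L$ is uniform on
$$S_n=\Big\{\ell\in\{0,1\}^n:\sum_i\ell_i=\alpha n\Big\}.$$
We write $\mathbb P_{P,Q}$ for the law of $(Z,L)$. If $P=Q$, then $Z$ and $L$ are independent.

It is convenient to describe the pair $(P,Q)$ by
$$R=\alpha P+(1-\alpha)Q,\qquad \eta=\alpha\,\frac{dP}{dR}.$$
Any law $R$ and any measurable $\eta:\mathbb R^d\to[0,1]$ with $\int\eta\,dR=\alpha$ arise in this way.

Let $\widetilde{\mathbb P}_\eta$ be the law of $n$ independent pairs with $Z_i\sim R$ and $L_i\mid Z_i\sim\mathrm{Ber}(\eta(Z_i))$. Write $\mathbb B=\mathrm{Ber}(\alpha)^{\otimes n}$. Then
$$\mathbb P_{P,Q}=\widetilde{\mathbb P}_\eta(\,\cdot\mid L\in S_n),\qquad \frac1{n+1}\le \widetilde{\mathbb P}_\eta(L\in S_n)=\mathbb B(S_n)=O(n^{-1/2}).\tag{1}$$

### 2.1. Label-blind kernel two-sample tests

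A *label-blind kernel* is a positive semi-definite $n\times n$ matrix $A=A_n(Z)$ that depends measurably on $Z$. Its MMD statistic is
$$T_n(Z,\ell)=(\ell-\alpha\mathbf 1)^\top A\,(\ell-\alpha\mathbf 1).\tag{2}$$
This is $(\alpha(1-\alpha)n)^2$ times the plug-in estimate of the squared MMD.

More generally, a statistic has *degree at most $r$* if, for every $z$, the map $\ell\mapsto T_n(z,\ell)$ agrees on $S_n$ with a polynomial of degree at most $r$. Its dependence on $z$ need only be measurable. Its permutation $p$-value is
$$p_n=\frac{\#\{\ell\in S_n:T_n(Z,\ell)\ge T_n(Z,L)\}}{\#S_n}.$$

**Remark 2.1.** The unbiased MMD estimate also has degree at most two. After the same scaling, it differs from (2) by $O(\operatorname{tr}A)$, uniformly in $\ell$. This difference is negligible wherever we use a specific matrix $A$, so our results hold for both estimates.

### 2.2. Bahadur efficiency

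The *slope* of a test against $(P,Q)$ is
$$c(P,Q)=\sup\left\{c\ge0:\ \mathbb P_{P,Q}\big(p_n\le e^{-nc/2}\big)\to1\right\}.$$
It equals Bahadur's exact slope whenever $-2n^{-1}\log p_n$ converges in probability to a constant. It uses the actual $p$-value, whereas the approximate slope uses the limiting null distribution.

Define
$$D(x)=x\log\frac x\alpha+(1-x)\log\frac{1-x}{1-\alpha}$$
and
$$J(P,Q)=\int D(\eta)\,dR=\alpha\,\mathrm{KL}(P\|R)+(1-\alpha)\,\mathrm{KL}(Q\|R).$$
Under $\mathbb P_{P,Q}$, the log-likelihood ratio with respect to $\mathbb P_{R,R}$ is $nJ+o_{\mathbb P}(n)$. Hence every valid $p$-value satisfies $c\le2J$, which is the bound of Bahadur (1967) and Raghavachari (1970).

The *efficiency* against $(P,Q)$ is $c/(2J)$. The *worst-case efficiency* is its infimum over all pairs of distinct atomless laws on $\mathbb R^d$.

## 3. Main results

### 3.1. Choosing a bandwidth is not enough

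We start with an example that supports the suspicion of Garreau et al. (2017).

**Proposition 3.1 (One alternative that is bad for every bandwidth).** *For every $\varepsilon>0$ there are $P\neq Q$ with bounded, compactly supported densities and the following property. Let $\nu_n$ be any label-blind bandwidth such that $\log\nu_n$ is bounded in probability. Then the Gaussian MMD test has efficiency at most $\varepsilon$ against $(P,Q)$.*

This applies to the median heuristic, by Lemma C.4. It also applies to any fixed bandwidth, even one tuned to $P$ and $Q$. We therefore allow the whole Gram matrix to depend on the data.

### 3.2. A bound for all label-blind kernels

For $r\ge2$, define
$$\kappa_r=\sup\left\{\kappa\ge0:\ \kappa D\le g\le D\text{ on }[0,1]\text{ for some polynomial }g\text{ of degree at most }r\right\}.$$
Put $\varphi=(1-2\alpha)^{-1}\log\frac{1-\alpha}\alpha$, with $\varphi=2$ when $\alpha=1/2$.

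**Lemma 3.1 (The constants $\kappa_r$).** *The supremum is attained, $\kappa_r<1$ for every $r$, and $\kappa_r\to1$ as $r\to\infty$. Moreover,*
$$\kappa_2=\frac{\alpha^2\varphi}{-\log(1-\alpha)},\qquad \kappa_2D(x)\le\varphi\,(x-\alpha)^2\le D(x)\quad(0\le x\le1).\tag{3}$$

For $\alpha=1/2,\ 1/4,\ 1/10,\ 1/100$, the values of $\kappa_2$ are approximately $0.721,\ 0.477,\ 0.261,\ 0.047$. As $\alpha\to0$, we have $\kappa_2\sim\alpha\log(1/\alpha)$.

**Proposition 3.2 (The price of bounded degree).** *Fix $r\ge2$, $\kappa>\kappa_r$ and an atomless law $R$. There are $\gamma,\delta>0$ and a finite family $\mathcal F$ of pairs $(P,Q)$ with the following properties.*

1. *Each pair has pooled law $R$, a bounded log-likelihood ratio, and $\kappa J(P,Q)>\gamma$.*
2. *For all large $n$ and every statistic $T_n$ of degree at most $r$,*
$$\mathbb P_{R,R}(T_n>0)\le e^{-n\gamma}\quad\Longrightarrow\quad\sum_{(P,Q)\in\mathcal F}\mathbb P_{P,Q}(T_n\le0)\ge\delta.\tag{4}$$

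*Consequently, every permutation test of degree at most $r$ has worst-case efficiency at most $\kappa_r$. In particular, every label-blind kernel has worst-case efficiency at most $\kappa_2$.*

*Proof (sketch).* Take $r=2$ and $\alpha=1/2$, and cut the space into cells of equal mass. Under the alternative, the labels are nearly deterministic on a small fraction $w$ of the cells and fair elsewhere. This gives $J\approx w\log2$.

Compare this with a pattern in which the label frequency is $(1\pm\sqrt w)/2$ in every cell. That pattern has null probability about $e^{-nw/2}$. The two patterns have the same mean and variance, so a quadratic statistic has the same average over their rearrangements. A test that always detects the first pattern must therefore sometimes reject on the second. The ratio of the two exponents tends to $1/(2\log2)$. See Appendix B.2. ∎

Some comments on scope and method are in order.

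- Any threshold depending on $Z$ can be absorbed into $T_n$. Thus (4) covers other label-blind calibrations too, even when $R$ is known. By averaging, the conclusion extends to permutation tests whose kernel uses independent auxiliary randomness.
- Statistics that are studentized using the labels, maximized over several kernels, or trained on labeled data generally have unbounded degree. They are not covered.
- The proof uses the symmetrization idea of Minsky and Papert (1969). It also uses the duality between moment matching and polynomial approximation, familiar from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Here the matched patterns are statistically easy to tell apart, and the obstruction comes only from the degree.

### 3.3. Optimality of the regularized median heuristic

**Proposition 3.3 (The bound is attained).**

1. *Let $K$ be the Gaussian Gram matrix with the median heuristic, and let $A=K(K+\sqrt n\,\mathrm I)^{-1}$. For all atomless $P\ne Q$, the test based on (2) satisfies*
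$$c(P,Q)\ge2\varphi\int(\eta-\alpha)^2\,dR\ge2\kappa_2J(P,Q).$$
2. *For each $r\ge2$, there is a permutation test of degree at most $r$ whose efficiency is at least $\kappa_r$ against every $P\ne Q$.*

*Proof (sketch).* In the first part, $A$ has operator norm at most one and trace $o(n)$, which bounds the null tail. Under the alternative, $T_n$ is the reduction in loss achieved by ridge regression of the labels on the points. The second part uses a polynomial approximation of a histogram likelihood ratio. See Appendix B.3. ∎

Together, Propositions 3.2 and 3.3 show that **the best worst-case efficiency is exactly $\kappa_2$ among label-blind kernels, and exactly $\kappa_r$ among statistics of degree at most $r$.**

Ridge-normalized kernel tests are due to Harchaoui et al. (2007), and Hagrass et al. (2024) studied their separation rates. The new point is that no other use of the unlabeled data gives a kernel with a better worst-case Bahadur efficiency.

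## 4. Comparison with power maximization

In this section $\alpha=1/2$, as in the comparison of Garreau et al. (2017). Let $\mathcal K$ be the set of bounded measurable positive semi-definite kernels. For $k\in\mathcal K$, let $f=\int k(\cdot,z)\,d(P-Q)(z)$ be its witness function. The population power ratio of the quadratic-time test is
$$R_u(k)=\frac{\mathrm{MMD}_k^2(P,Q)}{2\sqrt{\operatorname{Var}_Pf+\operatorname{Var}_Qf}},$$
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

Set $\theta=2\eta-1$. Let $t=1.3164\ldots$ be the unique solution in $(1,\infty)$ of
$$(t-1)^2=\log_2(1+e^{-2t}),$$
and put $\kappa_*=2t-t^2=0.8998\ldots$

**Proposition 4.1 (Efficiency of power maximization).** *Let $\alpha=1/2$.*

1. *For every $P\ne Q$, the kernel $\theta(x)\theta(y)$ maximizes $R_u$ over $\mathcal K$, and its test has efficiency at least $\kappa_*$.*
2. *For every $\varepsilon>0$, there are distinct densities on $[0,1]^d$ for which every maximizer of $R_u$ over $\mathcal K$ has efficiency at most $\kappa_*+\varepsilon$.*
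3. *For every $P\ne Q$, the supremum of the efficiency over $\mathcal K$ is $1$.*

The proof is in Appendix D. The witness that maximizes the ratio, and its rank-one kernel, were identified by Kübler et al. (2022). Our contribution is the sharp efficiency. The loss arises because the ratio selects the witness $\theta$, while small $p$-values favor the logit $\operatorname{artanh}\theta$. Tests based on estimated logits are studied by Cheng and Cloninger (2019).

## 5. Conclusion and future directions

A ridge normalization raises the worst-case Bahadur efficiency of the median heuristic from zero to $\kappa_2$, and no label-blind kernel does better. The remaining loss is a factor $2\log2$ in the slope for balanced samples. It grows without bound as the samples become unbalanced.

Two questions remain. Proposition 3.2 keeps the power away from one, and we have not shown that it can be made arbitrarily small. Such a strengthening would extend the bound to tests that reject when any of a fixed number of label-blind kernel tests does. It would also be useful to know how many label-blind kernels must be combined to reach efficiency $1-\varepsilon$.

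# Appendix

Appendices A and B prove the results of Section 3, using the technical lemmas of Appendix C. Appendix D proves Proposition 4.1. We use throughout the standard binomial estimate
$$\frac{e^{-ND(s/N)}}{N+1}\le\mathbb P\big(\mathrm{Bin}(N,\alpha)=s\big)\le e^{-ND(s/N)}.\tag{5}$$

## A. Proof of Lemma 3.1

By Taylor's formula,
$$\psi(x):=\frac{D(x)}{(x-\alpha)^2}=\int_0^1(1-s)\,D''\big(\alpha+s(x-\alpha)\big)\,ds,\qquad D''(x)=\frac1{x(1-x)}.$$
So $\psi$ extends to a positive, continuous, convex function on $[0,1]$.

The polynomials of degree at most $r$ lying between $0$ and $D$ form a compact set, so the supremum defining $\kappa_r$ is attained. Since $D$ is not a polynomial, $\kappa_r<1$. Approximating $\psi$ uniformly from below by polynomials shows that $\kappa_r\to1$.

A quadratic between $0$ and $D$ is a multiple of $(x-\alpha)^2$. Therefore $\kappa_2=\min\psi/\max\psi$.

For $\alpha<1/2$, the point $x=1-\alpha$ satisfies $(x-\alpha)D'(x)=2D(x)$. It is thus a critical point of $\psi$, and $\min\psi=\psi(1-\alpha)=\varphi$. For $\alpha=1/2$, symmetry gives $\min\psi=\psi(1/2)=2$.

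The maximum of $\psi$ is at an endpoint. Put $u=\alpha(1-s)$ and $v=(1-\alpha)(1-s)$. Then $u\le v$ and $u+v\le1$, so $D''(u)\ge D''(v)=D''(1-v)$. The integral formula gives $\psi(0)\ge\psi(1)$. Since $\psi(0)=-\alpha^{-2}\log(1-\alpha)$, we obtain (3). ∎

## B. Proofs of the main results

### B.1. Proof of Proposition 3.1

Let $0<h\le1/(2\sqrt d)$. Let $B_1$ and $B_2$ be the translates of $[0,h]^d$ by $2$ and by $4$ along the first axis. Let $R$ spread mass $1/2$ uniformly on $[0,1]^d$, and mass $1/4$ uniformly on each $B_j$. For a positive integer $N$ and $0<b<\alpha$, set
$$\eta(z)=\alpha+\alpha\sin(2\pi Nz_1)\mathbf 1_{[0,1]^d}(z),\qquad \eta'=\alpha+b\,(\mathbf 1_{B_1}-\mathbf 1_{B_2}).$$
The number $J=\int D(\eta)\,dR$ is positive and does not depend on $N$ or $h$. Also $\int D(\eta')\,dR=O(b^2)$. Fix $b$ so that this last integral is at most $\varepsilon J$.

By Lemma C.3, whose notation we use, it suffices to choose $N$ and $h$ so that $\|\eta'-\alpha\|_{k_\nu}>\|\eta-\alpha\|_{k_\nu}$ for every $\nu>0$.

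Functions in the unit ball of the reproducing kernel Hilbert space of $k_\nu$ are $\nu^{-1}$-Lipschitz. Integrating by parts in $z_1$ gives $\|\eta-\alpha\|_{k_\nu}\le1/(N\nu)$. Using also $\int k_\nu(z,z')\,dz'=(2\pi)^{d/2}\nu^d$, we get
$$\|\eta-\alpha\|_{k_\nu}\le C_d\min\{\nu^{d/2},(N\nu)^{-1}\}\le C_dN^{-d/(d+2)}.$$

Distances within a cube $B_j$ are at most $1/2$, and distances between the two cubes are at least $3/2$. The mean of $k_\nu$ between the cubes is therefore at most $e^{-1/\nu^2}$ times its mean within a cube. The latter mean is at least $e^{-d/2}\min\{1,(\nu/h)^d\}$. Hence
$$\|\eta'-\alpha\|_{k_\nu}\ge c_d\,b\,\min\{(\nu/h)^{d/2},\,1,\,\nu^{-1}\}.$$
For $h$ small and $N$ large, each of the three terms on the right exceeds the corresponding upper bound, for all $\nu$ at once. ∎

### B.2. Proof of Proposition 3.2

Take $m,\gamma,\rho,\mathcal X,\mathcal Y$ from Lemma C.1. Partition $\mathbb R^d$ into $m$ cells of $R$-mass $1/m$. For $x\in\mathcal X$, let $\eta_x$ equal $x_j$ on cell $j$. Let $\mathcal F$ be the family of pairs described by $(R,\eta_x)$. These pairs have $J=\bar D(x)>\gamma/\kappa$, which proves the first assertion.

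Below, $c_1,c_2$ are positive constants that do not depend on $n$, $Z$ or $T_n$. The same is true of the threshold beyond which $n$ is called large.

**Step 1: Averaging within cells.** Let $n_j$ be the number of points of $Z$ in cell $j$. Define
$$G=\Big\{\max_j|n_j-n/m|\le2\sqrt n\Big\}.$$
Under $R^{\otimes n}$ we have $\sum_j\operatorname{Var}n_j\le n$, so $R^{\otimes n}(G)\ge3/4$.

For a count vector $s$ with $\sum_js_j=\alpha n$, let $U_s$ be the uniform law on labelings with $s_j$ ones in cell $j$. If a set $S$ of indices has $k_j$ points in cell $j$, then
$$\mathbb E_{U_s}\prod_{i\in S}\ell_i=\prod_j\frac{s_j(s_j-1)\cdots(s_j-k_j+1)}{n_j(n_j-1)\cdots(n_j-k_j+1)}.$$
So there is a polynomial $q_Z$ of degree at most $r$ such that
$$\mathbb E_{U_s}T_n(Z,\cdot)=q_Z(ms/n).$$

For $x\in\mathcal X\cup\mathcal Y$, let $\Sigma(x)$ be the set of integer vectors $s$ with sum $\alpha n$ and $\max_j|s_j-nx_j/m|\le m\sqrt n$. We may choose each of the first $m-1$ coordinates freely within $\sqrt n$ of its center, so
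$$\#\Sigma(x)\ge n^{(m-1)/2}.$$

Uniformly over $Z\in G$ and $s\in\Sigma(x)$, both $ms_j/n$ and $s_j/n_j$ equal $x_j+O(n^{-1/2})$. For large $n$, Lemma C.2 then gives
$$U_s\big(T_n\ge q_Z(ms/n)\big)\ge c_1,\qquad U_s\big(T_n\le q_Z(ms/n)\big)\ge c_1.\tag{6}$$

Let $G_1$ be the set of $Z\in G$ for which some $x\in\mathcal X$ satisfies $q_Z(ms/n)\le0$ for all $s\in\Sigma(x)$. It is defined by finitely many averages of $T_n$, so it is measurable.

**Step 2: The level constraint makes $G_1$ likely.** Let $Z\in G\setminus G_1$. Apply Lemma C.1 to $q_Z$, obtaining $x\in\mathcal X$ and $y\in\mathcal Y$. Some $s'\in\Sigma(x)$ has $q_Z(ms'/n)>0$. For large $n$, it follows that $q_Z(ms/n)>0$ for every $s\in\Sigma(y)$. Fix such an $s$.

Choose $\gamma'$ with $\max_{\mathcal Y}\bar D<\gamma'<\gamma$. By (5), the null probability of the count vector $s$, given $Z$, is at least
$$(n+1)^{-m}\exp\Big(-\sum_jn_jD(s_j/n_j)\Big)\ge e^{-n\gamma'}$$
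for large $n$. Given these counts, the labels have law $U_s$. Therefore (6) and the level constraint give
$$e^{-n\gamma}\ge\mathbb P_{R,R}(T_n>0)\ge c_1e^{-n\gamma'}R^{\otimes n}(G\setminus G_1).$$
Hence $R^{\otimes n}(G_1)\ge1/2$ for large $n$.

**Step 3: On $G_1$, some alternative is missed.** Let $Z\in G_1$, and take $x$ as in the definition of $G_1$. Under $\widetilde{\mathbb P}_{\eta_x}$ and given $Z$, the counts are independent with laws $\mathrm{Bin}(n_j,x_j)$. Given the counts $s$, the labels again have law $U_s$.

For $s\in\Sigma(x)$ we have $s_j-n_jx_j=O(\sqrt n)$. By the de Moivre–Laplace local limit theorem, each such $s$ has conditional probability at least $c_2n^{-m/2}$. Summing over $\Sigma(x)$ and using (6), we get
$$\widetilde{\mathbb P}_{\eta_x}(L\in S_n,\ T_n\le0\mid Z)\ge c_1c_2n^{-1/2}.$$
Under every $\widetilde{\mathbb P}_{\eta_x}$, the vector $Z$ has the same law $R^{\otimes n}$. We sum over $x$, integrate over $G_1$, and apply (1):
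$$\sum_{(P,Q)\in\mathcal F}\mathbb P_{P,Q}(T_n\le0)\ge\frac{c_1c_2n^{-1/2}}{2\,\mathbb B(S_n)}\ge\delta>0.$$
This proves (4).

Finally, the event $\{p_n\le e^{-n\gamma}\}$ has the form $\{T_n-\tau_n(Z)>0\}$, and its null probability is at most $e^{-n\gamma}$. By (4), one pair in the finite family $\mathcal F$ has type II error at least $\delta/\#\mathcal F$ for infinitely many $n$. For that pair, $c(P,Q)\le2\gamma<2\kappa J(P,Q)$. Let $\kappa\downarrow\kappa_r$. ∎

### B.3. Proof of Proposition 3.3

**Part 1: the null tail.** We have $0\preceq A\preceq\mathrm I$ and $\operatorname{tr}A\le\operatorname{tr}K/\sqrt n=\sqrt n$. Fix $Z$, let $\ell\sim\mathbb B$, and put $\xi=\ell-\alpha\mathbf 1$. By (3),
$$\log\mathbb Ee^{\lambda\xi_i}=\sup_{0\le x\le1}\{\lambda(x-\alpha)-D(x)\}\le\frac{\lambda^2}{4\varphi}.$$
This is the inequality of Kearns and Saul (1998).

We linearize the quadratic form with an independent standard Gaussian vector $\zeta$, as in Hsu et al. (2012). For $0<u<1$,
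$$\mathbb Ee^{u\varphi\,\xi^\top A\xi}=\mathbb Ee^{\sqrt{2u\varphi}\,\zeta^\top A^{1/2}\xi}\le\mathbb Ee^{u\zeta^\top A\zeta/2}=\det(\mathrm I-uA)^{-1/2}\le e^{\sqrt n/(2-2u)}.$$
Markov's inequality and (1) give
$$p_n\le(n+1)\exp\Big(-u\varphi\,T_n(Z,L)+\frac{\sqrt n}{2-2u}\Big).\tag{7}$$

**Part 1: the alternative.** Now put $\xi=L-\alpha\mathbf 1$. Let $\mathcal H_\nu$ be the reproducing kernel Hilbert space of $k_\nu$, and let $\nu_n=\sqrt{H_n/2}$. The ridge regression identity reads
$$\min_{f\in\mathcal H_{\nu_n}}\Big\{\sum_i(\xi_i-f(Z_i))^2+\sqrt n\,\|f\|^2_{\mathcal H_{\nu_n}}\Big\}=\|\xi\|^2-T_n.$$

Fix a real function $f$ whose Fourier transform is smooth and compactly supported. Its squared norm in $\mathcal H_\nu$ is proportional to
$$\nu^{-d}\int|\hat f(\omega)|^2e^{\nu^2\|\omega\|^2/2}\,d\omega.$$
By Lemma C.4, $\|f\|_{\mathcal H_{\nu_n}}$ is therefore bounded in probability. Inserting $f$ in the identity and applying the law of large numbers to each sample gives
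$$T_n/n\ge\int\big(2(\eta-\alpha)f-f^2\big)\,dR-o_{\mathbb P}(1).$$
Such functions are dense in $C_0(\mathbb R^d)$, hence in $L^2(R)$. Let $f$ approach $\eta-\alpha$, and let $u\uparrow1$ in (7). This proves the first inequality. The second follows from (3).

**Part 2.** Choose nested finite partitions $\Pi_n$ of $\mathbb R^d$, with at most $\sqrt n$ cells, that together generate the Borel $\sigma$-field. Take $g$ of degree at most $r$ with $\kappa_rD\le g\le D$. Let cell $j$ of $\Pi_n$ contain $n_j$ points, of which $s_j$ have label one. Summing over nonempty cells, set
$$T_n=\sum_jn_j\,g(s_j/n_j).$$
This statistic has degree at most $r$.

There are at most $(n+1)^{\sqrt n}$ count vectors. By (1), (5) and $g\le D$,
$$p_n\le(n+1)^{\sqrt n+1}e^{-T_n}.$$
For fixed $k$, we use $g\ge\kappa_rD$, the convexity of $D$ and the law of large numbers on the cells of $\Pi_k$. They give
$$T_n/n\ge\kappa_r\int D\big(\mathbb E_R[\eta\mid\Pi_k]\big)\,dR-o_{\mathbb P}(1).$$
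By martingale convergence, the integral tends to $J$ as $k\to\infty$. ∎

## C. Technical lemmas

Write $\Delta_m=\{x\in(0,1)^m:\sum_jx_j=\alpha m\}$ and $\bar D(x)=m^{-1}\sum_jD(x_j)$.

**Lemma C.1 (Polynomials cannot separate two information levels).** *Let $\kappa>\kappa_r$. There are an integer $m$, numbers $\gamma,\rho>0$, and finite sets $\mathcal X,\mathcal Y\subset\Delta_m$ such that:*

1. *$\bar D(y)<\gamma<\kappa\bar D(x)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$.*
2. *For every polynomial $q$ of degree at most $r$, there are $x\in\mathcal X$ and $y\in\mathcal Y$ such that $q(x')\le q(y')$ whenever $x',y'\in\Delta_m$ satisfy $\|x'-x\|\le\rho$ and $\|y'-y\|\le\rho$.*

*Proof.* **Step 1: Two measures with equal moments.** By compactness, there is $b>0$ such that no polynomial $g$ of degree at most $r$ satisfies $\kappa D-b\le g\le D+b$. So in $C[0,1]^2$, the affine space
$$\{(g-\kappa D,\ D-g):\deg g\le r\}$$
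is disjoint from the open convex set $\{(u,v):u>-b,\ v>-b\}$.

The Hahn–Banach theorem gives a nonzero pair of signed measures $(\mu,\mu')$ such that $\int u\,d\mu+\int v\,d\mu'$ is no larger on the affine space than on the open set. This functional is bounded below on the open set, so both measures are nonnegative. Its infimum there is strictly negative. It is bounded above on the affine space, so $\int g\,d\mu=\int g\,d\mu'$ for all $g$ of degree at most $r$.

After normalization, $\mu$ and $\mu'$ are thus probability measures with the same first $r$ moments. Taking $g=0$ gives
$$\int D\,d\mu'<\kappa\int D\,d\mu.\tag{8}$$

We apply three operations to both measures. Each preserves the equality of moments and, when its parameter is small enough, preserves (8).

- Multiply by $w$ and add mass $1-w$ at the point $a=\alpha+O(w)$ that makes the mean equal to $\alpha$. This preserves (8) because $D(a)=O(w^2)$.
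- Contract $[0,1]$ slightly toward $\alpha$ by an affine map.
- Mix in a small multiple of the uniform law on a short interval centered at $\alpha$.

Both measures now have mean $\alpha$ and infinite support, contained in a compact interval inside $(0,1)$.

**Step 2: Two vectors with equal power sums.** Choose vectors $x^{(m)},y^{(m)}$, with $m$ coordinates in that interval, whose empirical measures converge weakly to $\mu,\mu'$. Translate $x^{(m)}$ by $o(1)$ so that its mean is $\alpha$.

Let $h$ be a polynomial of degree less than $r$, and let $\lambda$ be a measure. The numbers $\int(v+h(v))^k\,d\lambda(v)$, for $1\le k\le r$, are polynomials in the coefficients of $h$ and in finitely many moments of $\lambda$. At $h=0$ and $\lambda=\mu'$, their Jacobian with respect to $h$ is
$$\Big(k\int v^{k-1+i}\,d\mu'(v)\Big)_{1\le k\le r,\ 0\le i<r}.$$
It is invertible because $\mu'$ has infinite support.

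The implicit function theorem gives $h_m\to0$ such that the vector with coordinates $y^{(m)}_j+h_m(y^{(m)}_j)$ has the same first $r$ power sums as $x^{(m)}$. Fix a large $m$. We obtain $x^0,y^0\in\Delta_m$ with equal first $r$ power sums and $\bar D(y^0)<\kappa\bar D(x^0)$, where $y^0$ has at least $r$ distinct coordinates.

**Step 3: Symmetrization.** Choose $\gamma$ strictly between $\bar D(y^0)$ and $\kappa\bar D(x^0)$. The sets
$$O=\{x\in\Delta_m:\kappa\bar D(x)>\gamma\},\qquad O'=\{y\in\Delta_m:\bar D(y)<\gamma\}$$
are relatively open and invariant under permutations of the coordinates. By the Vandermonde determinant, the map giving the first $r$ power sums has rank $r$ at $y^0$. So every $x\in O$ close enough to $x^0$ has the same first $r$ power sums as some $y\in O'$.

Suppose that $q$ has degree at most $r$, with $q\ge\tau$ on $O$ and $q\le\tau$ on $O'$ for some $\tau$. Its average over coordinate permutations is symmetric of degree at most $r$, so it depends only on the first $r$ power sums. This average takes the same value at $x$ and at $y$, which forces $q(x)=\tau$. This holds for all $x\in\Delta_m$ near $x^0$, so $q$ is constant on $\Delta_m$.

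Hence, for every $q$ that is not constant on $\Delta_m$, there are $x\in O$ and $y\in O'$ with $q(x)<q(y)$. This inequality persists under small changes of $q$, $x$ and $y$. The polynomial functions of degree at most $r$ on $\Delta_m$, taken modulo constants, form a finite-dimensional space. A finite subcover of its unit sphere provides $\mathcal X$, $\mathcal Y$ and $\rho$. Constant functions satisfy the conclusion trivially. ∎

The moment comparison in the next proof also follows from the log-Sobolev inequality of Lee and Yau (1998). We give a direct argument, which recovers the eigenvalues computed by Diaconis and Shahshahani (1987).

**Lemma C.2 (A polynomial falls on both sides of its mean).** *Fix $r$, $m$ and $\beta\in(0,1/2)$. There are $c>0$ and $N_0$ with the following property. Consider the uniform law on a product of $m$ slices $\{\ell\in\{0,1\}^{N_j}:\sum_i\ell_i=s_j\}$, where $N_j\ge N_0$ and $\beta\le s_j/N_j\le1-\beta$. Every polynomial $f$ of degree at most $r$ satisfies*
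$$\mathbb P(f\ge\mathbb Ef)\ge c,\qquad\mathbb P(f\le\mathbb Ef)\ge c.$$

*Proof.* We first show that $\|f\|_4\le B\|f\|_2$ on a single slice with parameters $(N,s)$, where $B$ depends only on $r$ and $\beta$.

Let $f^{ij}$ be $f$ with coordinates $i$ and $j$ exchanged, and put $\Lambda f=\sum_{i<j}(f-f^{ij})$. The operator $\Lambda$ is self-adjoint, and $\langle f,\Lambda f\rangle=\frac12\sum_{i<j}\|f-f^{ij}\|_2^2$. For $\ell_S=\prod_{i\in S}\ell_i$ with $\#S=k$, the constraint $\sum_i\ell_i=s$ gives
$$\Lambda\ell_S=k(N-k+1)\,\ell_S-(s-k+1)\sum_{i\in S}\ell_{S\setminus\{i\}}.$$
So $\Lambda$ acts as the scalar $k(N-k+1)$ on the polynomials of degree at most $k$ that are orthogonal to all lower degrees. It follows that
$$N\operatorname{Var}f\le\langle f,\Lambda f\rangle\ \text{ for all }f,\qquad\langle f,\Lambda f\rangle\le rN\|f\|_2^2\ \text{ if }\deg f\le r.$$

We argue by induction on $r$, the case $r=0$ being trivial. Write $f-f^{ij}=(\ell_i-\ell_j)g$, where $g$ has degree at most $r-1$ in the other coordinates. The event $\ell_i\ne\ell_j$ has probability at least $\beta$. Given this event, the other coordinates are uniform on the slice $(N-2,s-1)$. The induction hypothesis, applied with $\beta/2$, gives
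$$\|f-f^{ij}\|_4^2\le C\|f-f^{ij}\|_2^2.$$
By the Cauchy–Schwarz inequality,
$$N\operatorname{Var}(f^2)\le\frac12\sum_{i<j}\|f-f^{ij}\|_4^2\,\|f+f^{ij}\|_4^2\le4CrN\,\|f\|_4^2\|f\|_2^2.$$
Hence $\|f\|_4^2\le(1+4Cr)\|f\|_2^2$, which completes the induction.

On a product of $m$ slices, we apply this bound one factor at a time and use Minkowski's integral inequality. This gives $\|f\|_4\le B^m\|f\|_2$.

Now let $f$ be centered and nonzero. Hölder's inequality gives $\|f\|_1\ge B^{-2m}\|f\|_2$. Also
$$\tfrac12\|f\|_1=\mathbb Ef_+\le\|f\|_2\,\mathbb P(f>0)^{1/2}.$$
Thus $\mathbb P(f>0)\ge B^{-4m}/4$, and the same holds for $-f$. Constant functions satisfy the lemma trivially. ∎

For a bounded measurable positive semi-definite kernel $k$, write
$$\langle u,v\rangle_k=\iint u(z)v(z')k(z,z')\,dR(z)\,dR(z'),\qquad\|u\|_k^2=\langle u,u\rangle_k.$$

**Lemma C.3 (Comparison of slopes).** *Let $\eta'$ be measurable, take values in a compact subset of $(0,1)$, and satisfy $\int\eta'\,dR=\alpha$. If $\|\eta'-\alpha\|_k>\|\eta-\alpha\|_k$, then the MMD test with kernel $k$ satisfies*
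$$c(P,Q)\le2\int D(\eta')\,dR.$$
*The same holds for the Gaussian kernel with a label-blind bandwidth $\nu_n$, provided that $\log\nu_n$ is bounded in probability and the strict inequality holds for every $k_\nu$.*

*Proof.* Put $W(\ell)=n^{-2}T_n(Z,\ell)$ and $J'=\int D(\eta')\,dR$. Given $(Z,L)$, draw independent labels $L_i'\sim\mathrm{Ber}(\eta'(Z_i))$. The law of large numbers for bounded $V$-statistics gives, in probability,
$$W(L)\to\|\eta-\alpha\|_k^2,\qquad W(L')\to\|\eta'-\alpha\|_k^2.$$
In the Gaussian case these quantities are Lipschitz in $\log\nu$, uniformly in $n$. The convergence is then uniform on compact sets of bandwidths. In both cases, $W(L')\ge W(L)+n^{-1/4}$ with probability tending to one.

Fix $b>0$. Let $E$ be the set of $\ell\in\{0,1\}^n$ such that
$$W(\ell)\ge W(L)+n^{-1/4},\qquad\Big|\sum_i\ell_i-\alpha n\Big|\le n^{2/3},\qquad\frac{\mathbb P(L'=\ell\mid Z)}{\mathbb B(\ell)}\le e^{n(J'+b)}.$$
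By Chebyshev's inequality and the law of large numbers, $\mathbb P(L'\in E)\to1$. So with probability tending to one, $\mathbb P(L'\in E\mid Z,L)\ge1/2$, and then $\mathbb B(E)\ge\frac12e^{-n(J'+b)}$.

Map $E$ into $S_n$ by flipping at most $n^{2/3}$ labels. This map is at most $e^{o(n)}$-to-one. It changes each $\mathbb B$-mass by a factor $e^{o(n)}$, and it changes $W$ by $O(n^{-1/3})$. Every labeling in the image thus has $W\ge W(L)$ for large $n$. We conclude that $p_n\ge e^{-n(J'+b)-o(n)}$ with probability tending to one. Let $b\downarrow0$. ∎

**Lemma C.4 (Tightness of the median heuristic).** *If $P$ and $Q$ are atomless, then $\log H_n$ is bounded in probability.*

*Proof.* Let $\widehat F_n$ be the empirical distribution function of the squared pairwise distances. Counting the three kinds of pairs, as in Garreau et al. (2017), gives
$$\mathbb E\widehat F_n(u)\to F(u):=R^{\otimes2}\{\|z-z'\|^2\le u\}.$$
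By Markov's inequality, $\mathbb P(H_n\le u)\le2\,\mathbb E\widehat F_n(u)$ and $\mathbb P(H_n>u)\le2\big(1-\mathbb E\widehat F_n(u)\big)$. Since $F(0+)=0$ and $F(\infty)=1$, the claim follows. ∎

## D. Proof of Proposition 4.1

Put $I(v)=D\big(\frac{1+v}2\big)$, so that $J=\int I(\theta)\,dR$. We have $I''(v)=1/(1-v^2)$, $I(1)=\log2$, and
$$I(\tanh u)=u\tanh u-\log\cosh u.$$
The equation defining $t$ is equivalent to
$$t-\log\cosh t=\kappa_*\log2.\tag{9}$$

**The maximizers of $R_u$.** Since $P-Q=2\theta R$, the witness $f$ satisfies
$$\mathrm{MMD}_k^2=2\int\theta f\,dR,\qquad\operatorname{Var}_Pf+\operatorname{Var}_Qf=2\operatorname{Var}_Rf-2\Big(\int\theta f\,dR\Big)^2.$$
When the MMD is positive, $R_u$ is thus a strictly increasing function of $(\int\theta f\,dR)^2/\operatorname{Var}_Rf$. By the Cauchy–Schwarz inequality, this quotient is at most $\int\theta^2\,dR$. Equality holds exactly when $f=b_0+b_1\theta$ almost everywhere, with $b_1>0$. The kernel $\theta(x)\theta(y)$ has such a witness, so this condition characterizes the maximizers.

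**Rank-one kernels.** For bounded $g$, the kernel $g(x)g(y)$ gives the test based on $\big|\sum_i(2L_i-1)g(Z_i)\big|$. The Chernoff bound and (1) give
$$p_n\le2(n+1)\exp\Big(-\Big|\sum_i(2L_i-1)g(Z_i)\Big|+\sum_i\log\cosh g(Z_i)\Big).$$
By the law of large numbers,
$$c(P,Q)\ge2\int(\theta g-\log\cosh g)\,dR.\tag{10}$$

**Part 1.** Rescaling a kernel does not change its test, so we may use (10) with $g=t\theta$. It suffices to show that the even function
$$\Gamma(v)=tv^2-\log\cosh(tv)-\kappa_*I(v)$$
is nonnegative on $[0,1]$. We have $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma(1)=0$ by (9). Since $\kappa_*=2t-t^2$,
$$\frac{\Gamma''(v)}{v^2}=t^2\Big(\frac{\tanh tv}{v}\Big)^2-\frac{\kappa_*}{1-v^2}.$$
The right side decreases on $(0,1)$ from $t^4-\kappa_*>0$ to $-\infty$. So $\Gamma$ is first convex and then concave. It is nonnegative on the convex part because of its initial conditions. It is nonnegative on the concave part because it is nonnegative at both ends.

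**Part 2.** Set $a_*=(t-1)/(1-\tanh t)$, and fix $a\in(0,a_*)$. Let $R$ be uniform on $[0,1]^d$. For small $b>0$, let $\theta$ take each of the values $\pm1$ on mass $ab^2/2$, and each of the values $\pm b$ on mass $(1-ab^2)/2$.

Put $\theta'=\tanh(t\theta)$. Then $\int\theta'\,dR=0$, and as $b\to0$,
$$\int\theta\theta'\,dR-\int\theta^2\,dR=b^2\big(t-1-a(1-\tanh t)+o(1)\big).$$
This is positive for small $b$. For any maximizer $k$, the form of its witness then gives
$$\|\theta'\|_k\|\theta\|_k\ge\langle\theta',\theta\rangle_k=\frac{b_1}2\int\theta\theta'\,dR>\frac{b_1}2\int\theta^2\,dR=\|\theta\|_k^2.$$
Lemma C.3 applies with $\eta'=(1+\theta')/2$. It bounds the efficiency of every maximizer by
$$\frac{\int I(\theta')\,dR}{\int I(\theta)\,dR}\ \xrightarrow[b\to0]{}\ \frac{a(t\tanh t-\log\cosh t)+t^2/2}{a\log2+1/2}.$$
At $a=a_*$, the numerator equals $a_*(t-\log\cosh t)+t-t^2/2$. By (9), this is $\kappa_*(a_*\log2+1/2)$. It remains to take $a$ close to $a_*$ and then $b$ small.

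**Part 3.** For $0<u<1$, take $g=\operatorname{artanh}(u\theta)$ in (10). The integrand is at least $u\theta g-\log\cosh g=I(u\theta)$. As $u\uparrow1$, the integral of $I(u\theta)$ tends to $J$. Together with $c\le2J$, this proves the claim. ∎
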